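# Worst-Case Outer Diversity of Condorcet Domains

Claude

*Autonomous unpublished manuscript*

> **Abstract:** Outer diversity measures how close an average ranking is to a preference domain. We consider the farthest ranking instead. For every Condorcet domain over $m\ge 3$ candidates, we show that some ranking is at least $\lfloor (m-1)^2/4\rfloor$ swaps away from all of its votes. Every group-separable domain generated by a binary tree attains this bound. For peak-pit domains the optimal bound is $\lfloor m(m-1)/4\rfloor$, attained by Black's single-peaked domain. We also show that the original, average-case measure is #P-hard to compute exactly, even for domains with two votes.

## 1 Introduction

We determine how well a Condorcet domain can serve the voter that it fits worst. We first recall what is known about the average voter, and then describe the two limits that we place on improving those results.

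A Condorcet domain restricts the admissible rankings so that majority voting never produces a cycle. A voter whose ranking is not admissible has to settle for a nearby one. Faliszewski et al. [2026b] quantified this loss by *outer diversity*, which is based on the expected swap distance between a uniformly random ranking and the domain.

Faliszewski et al. [2026a] examined this measure for Condorcet domains. They found its exact value for the group-separable caterpillar domain, GS/cat. Their formula shows that a random ranking needs to reverse only about a quarter of all candidate pairs to enter this domain. For the balanced group-separable domain and for single-crossing ones, about a half is needed. Their experiments led them to two conjectures: that GS/cat is the most diverse Condorcet domain, and that Black's single-peaked domain is the most diverse among Arrow's single-peaked ones. They also gave an exact polynomial-time algorithm for the outer diversity of group-separable domains.

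An average says little about a particular voter, and preferences need not be uniformly distributed. It is thus natural to ask if some Condorcet domain offers to *every* ranking what GS/cat offers to a typical one. The relevant quantity is the *covering radius*, i.e., the largest distance between a ranking and the domain. A vote and its reversal already have covering radius about half the number of pairs, whereas a Condorcet domain may contain exponentially many votes. We are not aware of an earlier determination of how much these additional votes can help.

Our approach describes a domain through the implications among its pairwise comparisons. This viewpoint is known. It underlies the connection between Condorcet domains and median graphs [Puppe and Slinko, 2019], as well as the root posets of Gao and Peng [2026]. One of our lemmas uses a substitution decomposition of the kind applied to reversal-closed domains by Danilov and Koshevoy [2013] and Karpov and Slinko [2023]. What we add is a link between the covering radius and maximum matchings.

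**Contributions.** First, for every $m\ge3$, the smallest covering radius of a Condorcet domain is exactly $\lfloor (m-1)^2/4\rfloor$ (Theorem 3.1). Hence no Condorcet domain improves on two opposite votes by more than $\lfloor m/4\rfloor$ swaps. GS/cat attains the optimum, and Black's domain is optimal among all peak-pit domains (Corollary 3.5). This proves the worst-case versions of both conjectures for every number of candidates. We do not prove their average-case versions.

Second, for maximal Condorcet domains that contain two opposite votes, the covering radius equals the size of a maximum matching in an explicit graph. So it can be computed in polynomial time from the list of votes. In contrast, the exact algorithm for outer diversity cannot be extended to all Condorcet domains unless $\mathrm{FP}=\#\mathrm{P}$, as the problem is #P-hard for two votes (Theorem 4.2). Proofs not given in the main text are in Appendix A.

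## 2 Preliminaries

Let $C=\{c_1,\dots,c_m\}$ be a set of $m\ge3$ candidates. A *vote*, or *ranking*, is a linear order on $C$, and $\mathcal L(C)$ is the set of all votes. We write $\bar v$ for the reversal of $v$. A *pair* is a two-element subset of $C$, and $N=\binom m2$ is the number of pairs.

A *comparison* $p=(a,b)$ is an orientation of a pair, read as $a\succ b$, and $\bar p=(b,a)$ is the opposite one. A *tournament* contains one orientation of each pair. It is a vote exactly if it has no directed triangle.

### 2.1 Domains

A *domain* is a nonempty set $D\subseteq\mathcal L(C)$. It is a *Condorcet domain* if the majority relation is transitive whenever an odd number of voters cast votes from $D$. Each of the following conditions is equivalent to this one [Sen, 1966; Puppe and Slinko, 2019]:

- No three votes of $D$ rank three candidates as $abc$, $bca$, and $cab$.
- In every triple of candidates, some candidate is *never-top*, *never-middle*, or *never-bottom*, i.e., no vote of $D$ gives it that position within the triple.

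A Condorcet domain is *maximal* if no other Condorcet domain over $C$ contains it. A domain has *maximal width* if it contains some vote together with its reversal. We use the following families.

**Peak-Pit.** Every triple has a never-top or a never-bottom candidate. If every triple has a never-bottom candidate, then the domain is *Arrow's single-peaked*. An example is *Black's single-peaked domain* (SP), which consists of all votes whose top segments are intervals of the axis $c_1,\dots,c_m$. It has maximal width.

**Group-Separable.** For a binary tree $T$ whose leaves are the candidates, $\mathrm{GS}(T)$ consists of all left-to-right orders of the leaves obtained by ordering the two children of each internal node. In GS/cat, each $c_i$ is ranked either above or below all of $c_{i+1},\dots,c_m$.

### 2.2 Outer Diversity

The distance $\mathrm{swap}(u,v)$ is the number of pairs that $u$ and $v$ order differently, and $\mathrm{swap}(D,u)=\min_{v\in D}\mathrm{swap}(u,v)$. For a uniformly random vote $u$, the *outer diversity* of $D$ is
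$$\text{out-div}(D)=1-\frac{2}{N}\,\mathbb E\,[\mathrm{swap}(D,u)].$$
Replacing the expectation by a maximum gives the *covering radius* and the *worst-case outer diversity*:
$$\mathrm{rad}(D)=\max_{u\in\mathcal L(C)}\mathrm{swap}(D,u),\qquad \text{worst-div}(D)=1-\frac2N\,\mathrm{rad}(D).$$
Since $\mathrm{swap}(u,v)+\mathrm{swap}(u,\bar v)=N$, every domain of maximal width satisfies
$$\mathrm{rad}(D)\le\lfloor N/2\rfloor. \tag{1}$$
By considering even and odd $m$ separately, one checks that
$$\left\lfloor\frac{(m-1)^2}{4}\right\rfloor=\frac{N-\lfloor m/2\rfloor}{2}=N-\left\lfloor\frac{m^2}4\right\rfloor=\left\lfloor\frac N2\right\rfloor-\left\lfloor\frac m4\right\rfloor. \tag{2}$$

## 3 Covering Radius of Condorcet Domains

We start with arbitrary Condorcet domains and then turn to the peak-pit ones. Finally, we show that two natural relaxations of the Condorcet requirement escape our bound.

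### 3.1 Arbitrary Condorcet Domains

The following theorem is our main result.

**Theorem 3.1.** *Every Condorcet domain $D$ over $m\ge3$ candidates satisfies*
$$\mathrm{rad}(D)\ge\left\lfloor\frac{(m-1)^2}{4}\right\rfloor .$$
*Equality holds for $D=\mathrm{GS}(T)$, for every binary tree $T$.*

In other words, the highest worst-case outer diversity of a Condorcet domain is $1/(m-1)$ for even $m$ and $1/m$ for odd $m$. For comparison, the outer diversity of GS/cat tends to $1/2$ [Faliszewski et al., 2026a, Corollary 4.7]. The shape of the tree strongly affects the average, but has no effect on the worst case.

If $u$ is far from all the votes of a domain, then $\bar u$ is close to all of them. Thus, by (2), the theorem also gives a tight guarantee for egalitarian rank aggregation.

**Corollary 3.2.** *For every Condorcet domain $D$ there is a ranking, not necessarily in $D$, within swap distance $\lfloor m^2/4\rfloor$ of every vote of $D$. For $\mathrm{GS}(T)$ this number cannot be lowered.*

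To prove Theorem 3.1, we look at the pairs of candidates two at a time. The *support* of a comparison $p=(a,b)$ is
$$S(p)=\{v\in D : a\succ_v b\}.$$
Two distinct pairs are *dependent* if they have orientations with disjoint supports. This means that one of the four ways of orienting them never occurs in $D$. The *dependency graph* $H(D)$ has the $N$ pairs as vertices and joins the dependent ones. Let $\nu(D)$ be the size of its maximum matching.

**Theorem 3.3.** *Every Condorcet domain $D$ satisfies $\mathrm{rad}(D)\ge\nu(D)$. If $D$ is maximal and has maximal width, then $\mathrm{rad}(D)=\nu(D)$.*

*Proof sketch (the full proof is in Appendix A.2).* For each edge of a maximum matching, orient its two pairs in a way that never occurs in $D$. Every vote of $D$ disagrees with at least $\nu(D)$ of these comparisons. However, the comparisons may contain cycles.

We remove the cycles in two steps. First, an uncrossing argument ensures that any two of the opposite comparisons have supports that intersect or are complementary. Second, we exchange orientations among pairs that split $D$ in the same way. This preserves the distance to each vote of $D$, and we show that it can be done so as to obtain a ranking. The second claim follows from Kőnig's theorem. ∎

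It remains to find a large matching. We obtain it by showing that the Gallai–Edmonds decomposition of $H(D)$ colors the pairs so that no triangle has three colors.

**Lemma 3.4.** *For every Condorcet domain $D$, a maximum matching of $H(D)$ leaves at most $\lfloor m/2\rfloor$ pairs unmatched.*

*Proof of Theorem 3.1.* The lower bound follows from Theorem 3.3, Lemma 3.4, and (2).

For the upper bound, fix a vote $u$ and consider a node of $T$ whose two subtrees have $a$ and $b$ leaves. One of the two orders of its children disagrees with $u$ on at most $\lfloor ab/2\rfloor$ of the $ab$ pairs between these subtrees. These choices are independent across nodes, and each pair is counted at exactly one node. Hence $\mathrm{swap}(\mathrm{GS}(T),u)\le (N-r)/2$, where $r$ is the number of nodes with both $a$ and $b$ odd.

Now build $T$ bottom-up from $m$ singletons. Merging two groups of odd size lowers the number of odd groups by two, and other merges leave it unchanged. So $r=\lfloor m/2\rfloor$, and (2) completes the proof. ∎

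### 3.2 Peak-Pit Domains

Faliszewski et al. [2026a] observed experimentally that never-middle conditions go together with high outer diversity. In the worst case, a Condorcet domain cannot beat two opposite votes without them.

**Corollary 3.5.** *Every peak-pit domain $D$ satisfies $\mathrm{rad}(D)\ge\lfloor N/2\rfloor$, with equality if $D$ has maximal width. In particular, SP minimizes the covering radius among peak-pit domains, and hence among Arrow's single-peaked ones.*

*Proof.* Suppose that $\{z,x\}$ and $\{z,y\}$ are not dependent. Then, restricted to $\{x,y,z\}$, the domain contains $xzy$, $yzx$, a vote with $z$ first, and a vote with $z$ last. So no member of this triple is never-top or never-bottom, a contradiction. Hence any two pairs that share a candidate are dependent.

For $j=2,\dots,m$ in turn, list the pairs $\{c_{j-1},c_j\},\{c_{j-2},c_j\},\dots,\{c_1,c_j\}$. Consecutive pairs in this list share a candidate, so it is a Hamiltonian path of $H(D)$. Thus $\nu(D)=\lfloor N/2\rfloor$, and we apply Theorem 3.3 and (1). ∎

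### 3.3 Beyond a Single Condorcet Domain

Theorem 3.1 does not extend to weak Condorcet domains, which only guarantee a Condorcet winner. The SP/star domain is weak Condorcet and consists of all votes that rank a fixed candidate first or second. Its covering radius is $m-2$.

The theorem also fails if we may choose between two Condorcet domains.

**Theorem 3.6.** *Let $D$ and $D'$ be the GS/cat domains for the candidate orders $c_1,\dots,c_m$ and $c_m,\dots,c_1$. Every vote $u$ satisfies*
$$\mathrm{swap}(D,u)+\mathrm{swap}(D',u)\le\lfloor (m-1)^2/4\rfloor .$$

So if a fair coin selects one of these two domains before the election, then every voter has expected distance below $N/4$. The average guarantee of GS/cat can thus be given, asymptotically, to each voter in expectation. By Theorem 3.1, it cannot be given with certainty.

## 4 Complexity of Exact Computation

The dependency graph can be built directly from the votes, and maximum matchings can be found in polynomial time [Edmonds, 1965]. Hence Theorem 3.3 has the following consequence.

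**Corollary 4.1.** *Given the list of votes of a maximal Condorcet domain of maximal width, its covering radius can be computed in polynomial time.*

Outer diversity of $\mathrm{GS}(T)$ is also computable in polynomial time [Faliszewski et al., 2026a, Theorem 4.3]. For arbitrary listed domains, those authors use an exact algorithm that visits all $m!$ rankings. We show that a general polynomial-time algorithm is unlikely to exist, even for the smallest nontrivial domains.

**Theorem 4.2.** *Computing $\text{out-div}(D)$ exactly is #P-hard under polynomial-time Turing reductions, even if $D$ is given as a list of two votes.*

A two-vote domain is single-crossing, and each of its triples has a never-top, a never-middle, and a never-bottom candidate. So the hardness holds in each of the corresponding families, provided that their non-maximal members are allowed.

## 5 Conclusions

For every number of candidates, group-separable domains are optimal among Condorcet domains in the worst case, and Black's domain is optimal among peak-pit ones. Yet every Condorcet domain forces some voter to reverse almost half of all pairs. The high diversity of GS/cat therefore depends on averaging, either over the voters or over the choice of the domain.

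We leave two questions. Which Condorcet domains attain equality in Theorem 3.1? Does Theorem 4.2 hold for maximal Condorcet domains?

## References

- A. Björner and F. Brenti. *Combinatorics of Coxeter Groups*. Springer, 2005.
- V. Danilov and G. Koshevoy. Maximal Condorcet domains. *Order*, 30, 2013.
- S. Dittmer and I. Pak. Counting linear extensions of restricted posets. *Electronic Journal of Combinatorics*, 27(4), 2020.
- J. Edmonds. Paths, trees, and flowers. *Canadian Journal of Mathematics*, 17, 1965.
- P. Faliszewski, J. Jabrocki, M. Słuszniak, K. Sornat, S. Szufa, and T. Wąs. Outer diversity of Condorcet domains. arXiv:2610.00720, 2026a.
- P. Faliszewski, K. Sornat, S. Szufa, and T. Wąs. Outer diversity of structured domains. arXiv:2602.15708, 2026b.
- T. Gallai. Transitiv orientierbare Graphen. *Acta Mathematica Academiae Scientiarum Hungaricae*, 18, 1967.
- Y. Gao and Y. Peng. Coxeter Condorcet domains. arXiv:2606.01690, 2026.
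- A. Gyárfás and G. Simonyi. Edge colorings of complete graphs without tricolored triangles. *Journal of Graph Theory*, 46, 2004.
- A. Karpov and A. Slinko. Symmetric maximal Condorcet domains. *Order*, 40, 2023.
- L. Lovász and M. Plummer. *Matching Theory*. North-Holland, 1986.
- C. Puppe and A. Slinko. Condorcet domains, median graphs and the single-crossing property. *Economic Theory*, 67, 2019.
- A. Sen. A possibility theorem on majority decisions. *Econometrica*, 34, 1966.

## A Missing Proofs

### A.1 Results From the Literature

A *Gallai coloring* is an edge coloring of a complete graph in which no triangle has three different colors. We use the following theorems.

**Gallai's partition theorem** [Gallai, 1967; Gyárfás and Simonyi, 2004]. Consider a Gallai coloring on at least two vertices. The vertices can be partitioned into at least two nonempty parts, so that all edges between any two given parts have the same color, and at most two colors occur between parts in total.

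**The Gallai–Edmonds theorem** [Lovász and Plummer, 1986, Theorem 3.2.1]. Let $Z$ be the set of vertices of a graph $H$ that are missed by at least one maximum matching. Every component of the induced graph $H[Z]$ has an odd number of vertices. Every maximum matching misses at most one vertex of each such component.

**Kőnig's theorem** [Lovász and Plummer, 1986, Theorem 1.1.1]. In a bipartite graph, a minimum vertex cover and a maximum matching have the same size.

**The Matsumoto–Tits theorem** [Björner and Brenti, 2005, Theorem 3.3.1]. Any two shortest sequences of adjacent swaps between two given rankings are connected by commutation and braid moves. If we record such a sequence as the list of swapped pairs, then a commutation move exchanges two consecutive entries, and a braid move reverses the order of three consecutive entries.

**The Dittmer–Pak theorem** [Dittmer and Pak, 2020]. Given two linear orders on the same set, it is #P-complete to count the linear extensions of their intersection.

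### A.2 Proof of Theorem 3.3

Fix a Condorcet domain $D$, and note that $S(\bar p)=D\setminus S(p)$. We need three lemmas.

**Lemma A.1.** *A tournament whose comparisons have pairwise intersecting supports is a vote.*

*Proof.* Otherwise it contains comparisons $(a,b)$, $(b,c)$, and $(c,a)$. The three pairwise intersections of their supports give votes of $D$ that rank this triple as $abc$, $bca$, and $cab$. ∎

Call a set of comparisons *coherent* if they orient distinct pairs, their supports are nonempty, and any two of their supports either intersect or are complementary in $D$.

**Lemma A.2.** *Every coherent set extends to a coherent tournament. If its supports pairwise intersect, then the extension can be chosen with this property too.*

*Proof.* We orient the remaining pairs one by one. Let $p$ and $\bar p$ be the orientations of such a pair. If one of their supports equals $D$, or equals a support that is already present, then we add that orientation.

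Otherwise both supports are nonempty, and we claim that one of them meets all present supports. If not, there are present supports $B\subseteq S(p)$ and $B'\subseteq S(\bar p)$. They are disjoint, so they are complementary. This forces $B=S(p)$, a case we have excluded. We add the orientation given by the claim.

In every case, the added support is either already present or meets all the present ones. This proves both statements. ∎

The third lemma does not refer to $D$, and it holds over any finite candidate set. Let $v$ be a vote and let $E_1,\dots,E_d$ be disjoint sets of pairs. For $I\subseteq\{1,\dots,d\}$, let $v^I$ be the tournament obtained from $v$ by reversing all pairs in $\bigcup_{i\in I}E_i$. We say that $E_1,\dots,E_d$ are *free at $v$* if every $v^I$ is a vote.

**Lemma A.3.** *Let $E_1,\dots,E_d$ be free at $v$, and let $k_1,\dots,k_d$ be integers with $0\le k_i\le|E_i|$. There is a vote that disagrees with $v$ on exactly $k_i$ pairs of each $E_i$, and on no other pair.*

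*Proof.* We use induction on $\sum_i|E_i|$, and we discard the empty sets.

*Case $d\le2$.* Treat missing sets as empty. A shortest sequence of adjacent swaps from $v$ to $v^{\{1,2\}}$ swaps each pair of $E_1\cup E_2$ once, and swaps no other pair. Let $t=k_1+k_2$, and let the *score* of such a sequence be the number of pairs of $E_1$ among its first $t$ swaps.

One shortest sequence passes through $v^{\{1\}}$, and its score is $\min(t,|E_1|)\ge k_1$. Another passes through $v^{\{2\}}$, and its score is $\max(0,t-|E_2|)\le k_1$. A commutation or braid move replaces at most one member of the set of the first $t$ swapped pairs, so it changes the score by at most one. By the Matsumoto–Tits theorem, some shortest sequence has score exactly $k_1$. The vote that it reaches after $t$ swaps is the required one.

*Case $d\ge3$.* Consider the connected components with at least two vertices of the graphs $(C,E_i)$. Let $X$ be the vertex set of a smallest one, and say that it is a component of $(C,E_1)$.

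We first claim that some pair of $\bigcup_iE_i$ is not contained in $X$. Suppose otherwise. By the choice of $X$, each of the graphs $(X,E_i)$ is then connected. Give color $i$ to the pairs of $E_i$, and color $0$ to the remaining pairs within $X$.

This is a Gallai coloring. Indeed, a triangle with three colors would have one pair in some $E_i$, one in another set $E_j$, and one in neither. For a suitable $I\subseteq\{i,j\}$, it would be a directed triangle of $v^I$. By Gallai's partition theorem, at most two colors form connected graphs on all of $X$. This contradicts $d\ge3$ and proves the claim.

Next, the members of $X$ are consecutive in every vote $v^I$. Indeed, take $z\notin X$ and a pair $\{x,y\}\in E_1$ within $X$. Neither $\{z,x\}$ nor $\{z,y\}$ belongs to $E_1$. If $z$ were between $x$ and $y$ in $v^I$, then reversing $E_1$ in $v^I$ would create a directed triangle. As $X$ is connected by $E_1$, the candidate $z$ is above all of $X$ or below all of $X$.

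Split each $E_i$ into the set $E_i'$ of its pairs within $X$ and the set $E_i''$ of the others. Write $k_i=k_i'+k_i''$, with $0\le k_i'\le|E_i'|$ and $0\le k_i''\le|E_i''|$. Each of the two new families has fewer pairs in total than the original one.

The sets $E_i'$ are free at the restriction of $v$ to $X$. By induction, some order $w_X$ on $X$ realizes the numbers $k_i'$. Let $v'$ be $v$ with the block $X$ reordered as $w_X$. Reversing $\bigcup_{i\in I}E_i''$ in $v'$ gives the vote $v^I$ with the block $X$ reordered as $w_X$. So the sets $E_i''$ are free at $v'$. Applying induction to $v'$ and the numbers $k_i''$ gives the required vote. ∎

**The lower bound.** A *certificate* consists of $\nu(D)$ couples $\{p,p'\}$ of comparisons with $S(p)\cap S(p')=\varnothing$, where all $2\nu(D)$ comparisons orient distinct pairs. A maximum matching of $H(D)$ provides a certificate. Choose one that minimizes the total size of its supports, and let $L$ be the set of its comparisons.

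We claim that $\bar L=\{\bar p:p\in L\}$ is coherent. If $S(\bar p)=\varnothing$ for some $p\in L$, then replacing $p$ by $\bar p$ gives a certificate with a smaller total.

Now suppose that $p,q\in L$ and that $S(\bar p)$ and $S(\bar q)$ are disjoint but not complementary. Then $S(p)\cap S(q)\ne\varnothing$, so $p$ and $q$ belong to different couples, $\{p,p'\}$ and $\{q,q'\}$. Since $S(p')\subseteq S(\bar p)$ and $S(q')\subseteq S(\bar q)$, we may replace these couples by $\{p',\bar q\}$ and $\{q',\bar p\}$. This lowers the total, because
$$|S(\bar p)|+|S(\bar q)|<|D|<|S(p)|+|S(q)|.$$
The claim follows.

By Lemma A.2, $\bar L$ extends to a coherent tournament $Q$. For each couple $\{p,p'\}$, every vote of $D$ agrees with $\bar p$ or with $\bar p'$. Hence every vote of $D$ agrees with $Q$ on at least $\nu(D)$ pairs.

We now replace $Q$ by a vote. Let $\{A_i,D\setminus A_i\}$, for $i=1,\dots,d$, be the distinct partitions of $D$ whose two parts both occur as supports in $Q$. Let $E_i$ be the set of pairs that have an orientation with support $A_i$. These sets are disjoint. Obtain a tournament $v$ from $Q$ by giving each pair of each $E_i$ this orientation.

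Every support that occurs in a tournament $v^I$ also occurs in $Q$. No two supports in $v^I$ are complementary, because all pairs of a given $E_i$ have the same support in $v^I$. By the coherence of $Q$, the supports in $v^I$ pairwise intersect, so $v^I$ is a vote by Lemma A.1. Thus $E_1,\dots,E_d$ are free at $v$.

Let $k_i$ be the number of pairs of $E_i$ on which $Q$ and $v$ disagree, and let $w$ be the vote given by Lemma A.3. Then $w$ and $Q$ have the same multiset of supports. The number of pairs on which a vote $x\in D$ agrees with a tournament is the number of its supports that contain $x$, counted with multiplicity. So every $x\in D$ agrees with $w$ on at least $\nu(D)$ pairs. Therefore $\mathrm{swap}(D,\bar w)\ge\nu(D)$.

**The upper bound.** Suppose that $D$ is maximal and contains votes $v_0$ and $\bar v_0$. Fix a vote $u$, and join two of its comparisons if their supports are disjoint. Identifying these comparisons with their pairs, we get a subgraph of $H(D)$. Each support contains exactly one of $v_0$ and $\bar v_0$, so all supports are nonempty and this subgraph is bipartite.

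By Kőnig's theorem, we can delete at most $\nu(D)$ comparisons of $u$ so that the remaining supports pairwise intersect. By Lemmas A.2 and A.1, the remaining comparisons extend to a vote $w$ with pairwise intersecting supports. In particular, $\mathrm{swap}(u,w)\le\nu(D)$.

If $w$ ranks a triple as $abc$, then the supports of $(a,b)$ and $(b,c)$ intersect, so some vote of $D$ ranks this triple in the same way. Hence $D\cup\{w\}$ is a Condorcet domain, and $w\in D$ by maximality. Thus $\mathrm{rad}(D)\le\nu(D)$. ∎

### A.3 Proof of Lemma 3.4

We begin with a parity property of Gallai colorings. A color is *odd* in a set of edges if it occurs there an odd number of times.

**Lemma A.4.** *A Gallai coloring of the complete graph on $n\ge1$ vertices has at most $\lfloor n/2\rfloor$ odd colors.*

*Proof.* We use induction on $n$, the case $n=1$ being trivial. Take the parts given by Gallai's partition theorem, and suppose that $t$ of them have odd size. By induction, the numbers of odd colors within the individual parts sum to at most $(n-t)/2$.

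Among the edges between parts, only those that join two odd parts affect the parities. We show that at most $\lfloor t/2\rfloor$ colors are odd among the edges between parts:

- If $t\le1$, then no color is odd.
- If $t\in\{2,3\}$, then $\binom t2$ is odd. At most two colors are used, so exactly one is odd.
- If $t\ge4$, then at most two colors are used, and $2\le\lfloor t/2\rfloor$.

A color that is odd overall must be odd within some part or among the edges between parts. So there are at most $(n-t)/2+\lfloor t/2\rfloor=\lfloor n/2\rfloor$ odd colors. ∎

Let $H=H(D)$. Call two distinct pairs *twins* if they have orientations $p,q$ with $S(p)=S(q)$. Twins are dependent, because $S(p)\cap S(\bar q)=\varnothing$. Further, exchanging two twins is an automorphism of $H$, as dependency is defined through supports only.

We claim that if $\{z,x\}$ and $\{z,y\}$ are not dependent, then $\{x,y\}$ is a twin of one of them. Indeed, restricted to this triple, $D$ contains $xzy$, $yzx$, a vote with $z$ first, and a vote with $z$ last. The only never conditions that can hold are that $x$ or $y$ is never-middle. In the first case $S((x,y))=S((x,z))$, and in the second $S((y,x))=S((y,z))$.

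Let $Z$ be the set of pairs missed by at least one maximum matching of $H$. This set is invariant under automorphisms, so a twin of a member of $Z$ also belongs to $Z$. Give each component of $H[Z]$ its own color, and give one further color to all pairs outside $Z$.

This is a Gallai coloring of the complete graph on $C$. Indeed, a triangle with three colors would have two pairs in different components of $H[Z]$. These two are not dependent, so the third pair is a twin of one of them. It then belongs to $Z$ and to the same component as its twin, a contradiction.

By the Gallai–Edmonds theorem, each component of $H[Z]$ gives an odd color. By Lemma A.4, there are at most $\lfloor m/2\rfloor$ such components. A maximum matching misses at most one pair in each of them, and misses no pair outside $Z$. ∎

### A.4 Proof of Theorem 3.6

Fix $u$. Let $s_{ij}=1$ if $c_i\succ_u c_j$, and let $s_{ij}=-1$ otherwise. Put $\ell_i=\sum_{j<i}s_{ij}$ and $r_i=\sum_{j>i}s_{ij}$.

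In $D$, we independently place each $c_i$ above or below all of $c_{i+1},\dots,c_m$. The better choice disagrees with $u$ on $(m-i-|r_i|)/2$ of these pairs. The situation in $D'$ is symmetric, so
$$\mathrm{swap}(D,u)+\mathrm{swap}(D',u)=N-\frac12\sum_{i=1}^m\bigl(|\ell_i|+|r_i|\bigr).$$
If $c_i$ has position $k$ in $u$, then $\ell_i+r_i=m+1-2k$. Hence the sum on the right is at least
$$\sum_{k=1}^m|m+1-2k|=2\lfloor m^2/4\rfloor ,$$
and the claim follows from (2). ∎

### A.5 Proof of Theorem 4.2

We reduce from the problem in the Dittmer–Pak theorem. Let $P$ be the intersection of two linear orders $v$ and $v'$ on $m\ge3$ elements, and let $n$ be the number of its comparable pairs. We may assume that $n\ge1$. Put $w=\overline{v'}$. Then $v$ and $w$ disagree exactly on the comparable pairs.

For a uniformly random vote $u$, let $W=\mathrm{swap}(u,w)-\mathrm{swap}(u,v)$. Each comparable pair contributes $+1$ to $W$ if $u$ orders it as $P$ does, and $-1$ otherwise. So $P$ has exactly $m!\cdot\Pr(W=n)$ linear extensions. Reversing $u$ shows that $W$ and $-W$ have the same distribution.

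Both distances in the definition of $W$ have expectation $N/2$. Since $\min(a,b)=(a+b-|a-b|)/2$, we get
$$\text{out-div}(\{v,w\})=\frac{\mathbb E|W|}{N}. \tag{3}$$

For $j=0,\dots,n+1$, form a two-vote domain $D_j$ by appending new candidates to both votes, as $a_1b_1\cdots a_jb_j$ to $v$ and as $b_1a_1\cdots b_ja_j$ to $w$. For $D_j$, the difference of the two distances is $W_j=W+Y_j$, where $Y_j$ is a sum of $j$ uniformly random signs. These signs and $W$ are mutually independent, as they depend on the relative orders of disjoint sets of candidates. By (3) applied to $D_j$, its outer diversity gives us $\mathbb E|W_j|$.

For an integer $k$, the average of $|k+1|$ and $|k-1|$ is $|k|$ if $k\ne0$, and is $1$ if $k=0$. Therefore
$$\mathbb E|W_{j+1}|-\mathbb E|W_j|=\Pr(W_j=0).$$
For $j=0$, this gives $\Pr(W=0)$. For $1\le j\le n$, symmetry yields
$$\Pr(W_j=0)=2^{1-j}\Pr(W=j)+\sum_{|i|<j}\Pr(W=|i|)\,\Pr(Y_j=i).$$
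We solve these equations for $\Pr(W=1),\dots,\Pr(W=n)$ in turn. All the numbers involved are rationals of polynomial bit length. So $n+2$ evaluations of outer diversity, each for two votes over $O(m^2)$ candidates, suffice to count the linear extensions of $P$. ∎
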